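\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\Zl}{Z_{\mathrm{l}}}
\newcommand{\Zt}{Z_{\mathrm{t}}}
\newcommand{\Zli}[1]{Z_{\mathrm{l},#1}}
\newcommand{\Zti}[1]{Z_{\mathrm{t},#1}}
\newcommand{\tv}[1]{\lVert #1\rVert_{\mathrm{TV}}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cmac}{C_{\mathrm{MAC}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{The Price of Resolvability for Secrecy\\ on the Multiple-Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wiretap codes based on resolvability make the wiretapper's observation look memoryless. With one transmitter and a freely chosen target distribution, this costs no rate. We show that with two non-cooperating transmitters it can cost almost everything, whatever code is used. For every $k$ and $\varepsilon>0$ we give a finite channel on which semantic security is achievable at a fraction $1-\varepsilon$ of the sum capacity. Above a fraction $\varepsilon$, however, the wiretapper's output under any reliable and weakly secret code has variational distance tending to one from every distribution that is independent across blocks of at most $k$ letters. For a fixed channel with binary inputs we find the exact trade-off $R_1+R_2\le\min\{\tau,1/4\}$ between the secrecy rates and the total correlation $\tau$ per letter seen by the wiretapper. On that channel, the best sum rate for targets with blocks of size at most $k$ is $1/4-1/\sqrt{8\pi k}+O(1/k)$. We also prove a general strong converse. It shows that, for more capable channels, the sum rate of Frey, Bjelakovi\'c and Sta\'nczak is optimal among all codes with a memoryless target.
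\end{abstract}

\section{Introduction}

When several devices send confidential data over a shared medium, each of them also acts as noise for anyone who listens in. Channel resolvability gives a convenient way to use this noise. The transmitters randomize until the wiretapper's observation is close to a memoryless target distribution, whichever messages are sent. Frey, Bjelakovi\'c and Sta\'nczak~\cite{FBS} obtain semantic security over the multiple-access channel (MAC) in this way. They divide the wiretap problem into a coding problem for the legitimate receiver and a resolvability problem for the wiretapper.

Secrecy only requires the wiretapper's distribution to be nearly the same for all messages. It does not require that distribution to be memoryless. In this paper we ask how much the additional requirement costs. The designer may choose the target and may use any code, random or structured. Our converse bounds therefore limit every improvement of~\cite{FBS} that keeps a memoryless target.

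The first part of the paper constructs secure codes that leave visible memory at the wiretapper. The second part shows that this memory cannot be avoided.

\subsection{Literature}

Resolvability was formalized by Han and Verd\'u~\cite{HV}. Its use for secrecy goes back to Csisz\'ar~\cite{Cs}, Hayashi~\cite{Ha}, and Bloch and Laneman~\cite{BL}. Closest to our question is the work of Hou and Kramer~\cite{HK}, who call closeness to an i.i.d.\ target \emph{stealth}. For one transmitter and an optimized target, they prove that stealth and secrecy are simultaneously achievable up to the secrecy capacity of Csisz\'ar and K\"orner~\cite{CK}.

For the MAC, the method was developed by Yassaee and Aref~\cite{YA}, by Wiese and Boche~\cite{WB}, and in~\cite{FBS}. It has recently been applied to entangled transmitters~\cite{ZW}, which we do not consider. Xu, Wong and Caire~\cite{XWC} enlarge the standard inner bound. Wiese and Boche also give a channel whose inner bound is trivial without conferencing and nontrivial with it. We know of no earlier converse that separates all codes with a freely chosen memoryless target from the secrecy capacity.

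The idea behind our codes, aligning the two inputs at the wiretapper, is known. Identical linear codes go back to K\"orner and Marton~\cite{KM}. He and Yener~\cite{HY} and Xie and Ulukus~\cite{XU} use alignment to outperform Gaussian signaling. Repetition codes also beat single-letter rates on classical-quantum wiretap channels~\cite{TBR}. Cubitt et al.~\cite{Cu} construct quantum channels whose capacity is invisible to any given number of letters, which inspired Theorem~\ref{th:zero}. Our converse uses the telescoping identity of~\cite{CK,HK}, a form of the wringing technique of Dueck~\cite{Du} and Ahlswede~\cite{Ah}, and Marton's coupling inequality~\cite{Ma}.

\section{Overview and Main Contributions}
\label{sec:overview}

We make three contributions.
\begin{enumerate}
\item We prove a strong converse for codes with a memoryless or blockwise memoryless target. It is tight for more capable channels.
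\item We show that such targets can cost nearly the whole sum capacity. They can also reduce a positive secrecy capacity to exactly zero.
\item For one channel with binary inputs, we determine how much memory the wiretapper must be allowed to see.
\end{enumerate}

The inputs are $X$ and $Y$, the legitimate receiver observes $\Zl$, and the wiretapper observes $\Zt$. A sequence of codes with uniform message pair $M$ is \emph{secure} if its average error probability vanishes and $I(M;\Zt^n)=o(n)$. Further definitions are in Section~\ref{sec:notation}.

A distribution $Q$ of $n$ output letters is \emph{$k$-memoryless} if $Q=\prod_{J\in\Pi}Q_J$ for some partition $\Pi$ of $\{1,\dots,n\}$ into blocks of size at most $k$. The blocks need not be intervals, and the factors need not be equal. Put
\[
d_{k,n}:=\inf_{Q\ k\text{-memoryless}}\tv{P_{\Zt^n}-Q}.
\]
We call a sequence of codes \emph{$k$-resolving} if $d_{k,n}\to0$ and \emph{$k$-exposed} if $d_{k,n}\to1$. In the second case, the wiretapper can tell the transmission from any given $k$-memoryless hypothesis with both error probabilities tending to zero.

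Let $C$ be the supremum of $R_1+R_2$ over secure sequences, and let $C_k$ be the supremum over secure $k$-resolving sequences. Then $C_k\le C\le\Cmac$, where $\Cmac$ is the sum capacity without any secrecy constraint. The codes of~\cite{FBS} are $1$-resolving, also when time sharing and channel prefixing are used. Applied to $k$ channel uses at a time, they are $k$-resolving. For one transmitter, $C_1=C$ by~\cite{HK}.

For a joint distribution $P$ of $(X^j,Y^j)$, define
\[
\psi_j(P):=\sup_U\big[I(U;\Zl^j)-I(U;\Zt^j)\big],\qquad
\Delta_k:=\max_{j\le k}\ \sup_{P_{X^j},P_{Y^j}}\frac1j\,\psi_j(P_{X^j}P_{Y^j}).
\]
Here $U$ is any finite random variable such that $U-(X^j,Y^j)-(\Zl^j,\Zt^j)$ is a Markov chain. Thus the inputs in $\Delta_k$ are independent, but they may be dependent given $U$. The channel is \emph{more capable} if $I(X,Y;\Zl)\ge I(X,Y;\Zt)$ for every joint input distribution.

\begin{theorem}
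\label{th:converse}
For every channel and every $k$, each secure sequence with $R_1+R_2>\Delta_k$ is $k$-exposed. In particular, $C_k\le\Delta_k$. If the channel is more capable, then
\begin{equation}
\label{eq:capable}
C_k=\Delta_k=\max_{j\le k}\ \max_{P_{X^j},P_{Y^j}}\frac1j\big[I(X^j,Y^j;\Zl^j)-I(X^j,Y^j;\Zt^j)\big].
\end{equation}
\end{theorem}

For $k=1$, (\ref{eq:capable}) is the optimized sum-rate expression of~\cite[Theorem 10]{FBS}. On more capable channels, it can therefore be improved only by giving up the memoryless target. The next theorem shows how large the gain from doing so can be on general channels. We write $h$ for the binary entropy function.

\begin{theorem}
\label{th:all}
Let $s\ge2$ and $L\ge1$ be integers, $N:=s^2$ and $\beta:=1/(sL)$. Let $X\in\{0,1\}$ and $Y\in\{0,\dots,N-1\}$. Let $\Zt$ be the integer sum $X+Y$, and let $\Zl$ equal $X$ with probability $\beta$ and an erasure otherwise. Then $\Cmac=\beta$, and the following hold.
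\begin{enumerate}
\item Every sum rate below $(1-\frac3{2s})\beta$ is achievable with semantic security.
\item If $N\sqrt{k\beta}\le1/2$, every secure sequence with $R_1+R_2>\beta\,h(N\sqrt{k\beta})$ is $k$-exposed.
\end{enumerate}
Consequently, for every $k$, the supremum of $(C-C_k)/\Cmac$ over channels with $\Cmac>0$ equals $1$.
\end{theorem}

Our exact results concern a family $\W(a,\delta;\gamma,\delta')$ of channels with inputs in $\mathbb F_2$. Write $T:=X\oplus Y$. The legitimate receiver sees $X$, $Y$ or $T$ with probabilities $a$, $a$ and $\delta$, and nothing otherwise. The wiretapper sees $(X,Y)$ or $T$ with probabilities $\gamma$ and $\delta'$, and nothing otherwise. Each receiver is told which case occurred; we call this its \emph{state}.

We measure memory by the total correlation $\TC(Z^n):=\sum_iH(Z_i)-H(Z^n)$. This is the divergence from the nearest product distribution.

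\begin{theorem}
\label{th:binary}
Consider $\W_\star:=\W(\frac14,\frac12;\frac14,\frac12)$.
\begin{enumerate}
\item For $\tau\ge0$, the closure of the set of rate pairs of secure sequences with $\limsup\TC(\Zt^n)/n\le\tau$ is
\[
\{(R_1,R_2):R_1,R_2\ge0,\ R_1+R_2\le\min\{\tau,1/4\}\}.
\]
The same holds under semantic security. Moreover, $C=1/4$.
\item With $e_k:=2^{-k-1}\binom{k-1}{\lfloor k/2\rfloor}$,
\[
\frac14-e_k-\frac4k\le C_k\le\frac14-e_k .
\]
Hence $C_1=0$, $C_k<C$ for every $k$, and $C_k=\frac14-\frac1{\sqrt{8\pi k}}+O(1/k)$.
\end{enumerate}
\end{theorem}

On $\W_\star$, each secret bit thus costs exactly one bit of visible memory. Finally, the rate can be exactly zero for any prescribed block size.

\begin{theorem}
\label{th:zero}
For every $\varepsilon\in(0,1)$ there is $c\in(0,1/4)$ with the following property. For $k\ge1$, put $a:=c/k$ and $\gamma:=(1+\varepsilon)a$. Then $\W(a,2a;\gamma,1-\gamma)$ satisfies
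\[
C_k=\Delta_k=0,\qquad C=\frac{(1-\varepsilon)c}{k}=\frac{1-\varepsilon}{4}\,\Cmac,
\]
and all sum rates below $C$ are achievable with semantic security.
\end{theorem}

Section~\ref{sec:direct} proves the direct parts. Section~\ref{sec:converse} proves the general converse, and Section~\ref{sec:examples} proves the converse parts of Theorems~\ref{th:all}--\ref{th:zero}.

\section{Notation, Definitions and Prerequisites}
\label{sec:notation}

Logarithms are binary, $[x]^+:=\max\{x,0\}$, and $\tv{P-Q}:=\frac12\sum_z|P(z)-Q(z)|$. We write $\KL$ for the Kullback--Leibler divergence and use Pinsker's inequality in the form $\tv{P-Q}\le\sqrt{\KL(P\|Q)/2}$. For a set $J$ of positions, $X_J:=(X_i)_{i\in J}$. For a matrix $G$, $G_J$ consists of the rows in $J$. For a partition $\Pi$, we put
\[
\TC_\Pi(Z^n):=\sum_{J\in\Pi}H(Z_J)-H(Z^n)=\min_{(Q_J)}\KL\Big(P_{Z^n}\Big\|\prod_{J\in\Pi}Q_J\Big).
\]

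All channels are memoryless and have finite alphabets. Only the two marginal channels matter, so we take $\Zl$ and $\Zt$ to be conditionally independent given the inputs.

A \emph{code} consists of two stochastic encoders $P_{X^n|M_1}$ and $P_{Y^n|M_2}$ and a decoder for $M=(M_1,M_2)\in\mathcal M=\mathcal M_1\times\mathcal M_2$. The encoders have unlimited private randomness and share none. A sequence of codes has rates $R_j=\lim\frac1n\log|\mathcal M_j|$. We call it \emph{semantically secure} if its maximal error probability and
\[
\max_{m,m'\in\mathcal M}\tv{P_{\Zt^n|M=m}-P_{\Zt^n|M=m'}}
\]
both vanish. The second condition is distinguishing security, which is equivalent to semantic security~\cite{BTV}. By the continuity of entropy, such a sequence is secure.

For $\W(a,\delta;\gamma,\delta')$, we write $A$, $B$ and $D$ for the random sets of positions at which the legitimate receiver sees $X$, $Y$ and $T$. We write $S$ and $D'$ for the sets at which the wiretapper sees $(X,Y)$ and $T$.

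We use the following known results.

\begin{theorem}[{\cite[Theorem 10]{FBS}; see also~\cite{YA}}]
\label{th:fbs}
Let $X$ and $Y$ be independent, and let $R_1,R_2\ge0$ satisfy
\begin{gather*}
R_1<\rho_1:=I(X;\Zl|Y)-I(X;\Zt),\qquad R_2<\rho_2:=I(Y;\Zl|X)-I(Y;\Zt),\\
R_1+R_2<\rho:=I(X,Y;\Zl)-I(X,Y;\Zt).
\end{gather*}
Then some secure $1$-resolving sequence has rates $(R_1,R_2)$.
\end{theorem}

\begin{theorem}[One transmitter]
\label{th:single}
Consider a wiretap channel with the single input $X$. For any input distribution, every nonnegative rate below $I(X;\Zl)-I(X;\Zt)$ is attained by a secure $1$-resolving sequence~\cite{HK}, and also by a semantically secure sequence~\cite{GCP}. No secure sequence has a rate above the maximum of $I(U;\Zl)-I(U;\Zt)$ over all $P_{UX}$~\cite{CK}.
\end{theorem}

\begin{theorem}[Marton~\cite{Ma}]
\label{th:marton}
Let $Q$ be a product distribution on $\mathcal Z^n$, and let $P$ be any distribution on $\mathcal Z^n$. Then $P$ and $Q$ have a coupling with expected Hamming distance at most $\sqrt{n\,\KL(P\|Q)/2}$.
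\end{theorem}

\section{Proof of the Direct Parts}
\label{sec:direct}

We first record the sum rate that resolvability provides.

\begin{lemma}
\label{le:resolving}
For every channel, $C_k$ is at least the right-hand side of (\ref{eq:capable}).
\end{lemma}
\begin{proof}
Treat $j\le k$ channel uses as one letter, and fill leftover positions with constant inputs. It then suffices to approach the sum rate $\rho$ of Theorem~\ref{th:fbs} when $\rho>0$. Independence of the inputs gives $\rho_1+\rho_2\ge\rho$, so that theorem suffices if $\rho_1,\rho_2>0$.

Otherwise, say $\rho_1\le0$. Then $I(X;\Zl)\le I(X;\Zl|Y)\le I(X;\Zt)$, and so $\rho\le I(Y;\Zl|X)-I(Y;\Zt|X)$. Fix the best value of $X$ and apply Theorem~\ref{th:single} to the second transmitter.
\end{proof}

In the adder example, the second transmitter sends noise. It repeats that noise whenever the first transmitter repeats a symbol.

\begin{proof}[Proof of Theorem~\ref{th:all}, part 1]
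Both transmitters hold their inputs constant over groups of $L$ positions. The second transmitter draws its input uniformly and independently for each group. This creates a memoryless wiretap channel with one transmitter and one letter per group.

Let $X$ be uniform. The legitimate receiver obtains $1-(1-\beta)^L\ge L\beta-(L\beta)^2/2$ bits per group. The wiretapper sees $L$ copies of the same sum. This sum reveals $X$ if it equals $0$ or $N$, which has probability $1/N$, and otherwise leaves $X$ uniform. By Theorem~\ref{th:single}, semantic security is achievable at all rates below
\[
\frac1L\Big(L\beta-\frac{(L\beta)^2}2-\frac1N\Big)=\Big(1-\frac3{2s}\Big)\beta.\qedhere
\]
\end{proof}

On the binary channels, both transmitters use the same linear code. Let $G\in\mathbb F_2^{n\times d}$ be uniformly random, and let $X^n=Gu$ and $Y^n=Gv$. Given its states, the legitimate receiver knows $(u,v)$ up to the subspace
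\[
K:=\{(u,v):G_Au=0,\ G_Bv=0,\ G_D(u\oplus v)=0\}.
\]
For a nonzero pair, either $u$, $v$ and $u\oplus v$ are all nonzero or exactly one of them is zero. The sets $A,B,D$ are disjoint and the rows of $G$ are independent. Hence
\begin{equation}
\label{eq:kernel}
\E_G|K|\le1+2^{2d-|A|-|B|-|D|}+2^{d-|B|-|D|}+2^{d-|A|-|D|}+2^{d-|A|-|B|}.
\end{equation}

\begin{lemma}
\label{le:linear}
On $\W(a,\delta;\gamma,\delta')$, every rate pair with $R:=R_1+R_2<\min\{2a,a+\delta/2\}-\gamma$ is attained by a semantically secure sequence. On $\W_\star$, the sequence can be chosen so that $\limsup\TC(\Zt^n)/n\le1/2-R$.
\end{lemma}
\begin{proof}
Choose $\nu>0$ with $r:=R+\gamma+\nu<\min\{2a,a+\delta/2\}$. Put $b_j:=\lceil nR_j\rceil$, $\ell:=\lceil n(\gamma+\nu)\rceil$ and $d:=b_1+b_2+\ell$. To send $m_j\in\mathbb F_2^{b_j}$, the transmitters use
\[
u=(m_1,\sigma_1,l_1),\qquad v=(\sigma_2,m_2,l_2).
\]
Here $\sigma_1\in\mathbb F_2^{b_2}$, $\sigma_2\in\mathbb F_2^{b_1}$ and $l_1,l_2\in\mathbb F_2^\ell$ are uniform and private.

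Let $G'$ consist of the last $\ell$ columns of $G$. Consider the events
\begin{enumerate}
\item[(i)] $K\ne\{0\}$;
\item[(ii)] $\operatorname{rank}G'_S<|S|$;
\item[(iii)] $\operatorname{rank}G_{S\cup D'}<d$, which we need only for $\W_\star$.
\end{enumerate}
Given the states, their probabilities are at most $\E_G|K|-1$, $2^{|S|-\ell}$ and $2^{d-|S\cup D'|}$, respectively. The sizes of the sets concentrate exponentially, and $d/n\to r$. By (\ref{eq:kernel}) and the choice of $r$, all three events are exponentially unlikely. Fix a matrix $G$ for which this remains true over the states alone.

Outside (i), the receiver recovers $(u,v)$, whatever the messages are.

For secrecy, fix the messages and put $w:=u\oplus v$. The map $(\sigma_1,\sigma_2,l_1,l_2)\mapsto(w,l_1)$ is a bijection, so $(w,l_1)$ is uniform. Furthermore, $X_S$ is $G'_Sl_1$ plus a function of $w$ and the messages. Outside (ii), the pair $(w,X_S)$ is therefore uniform. The wiretapper's output is a function of this pair and of its states. Its distributions under any two message pairs thus differ by at most the probability of (ii).

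Now consider $\W_\star$ with uniform messages, so that $u$ and $w$ are independent and uniform. The entropy of the i.i.d.\ states cancels in $\TC(\Zt^n)$. The conditional entropy of one letter given its state is at most $2\gamma+\delta'=1$. Given the states, the whole output is equivalent to $(G_Su,G_{S\cup D'}w)$, which has entropy $|S|+d$ outside (ii) and (iii). Hence $\TC(\Zt^n)\le n(1-\frac14-r)+o(n)$, and $\frac34-r<\frac12-R$.
\end{proof}

For the channel of Theorem~\ref{th:zero}, this lemma gives all sum rates below $2a-\gamma=(1-\varepsilon)a$.

\begin{proof}[Proof of Theorem~\ref{th:binary}, direct parts]
Let $0<R=R_1+R_2<\min\{\tau,1/4\}$, and choose $R'\in(R,1/4)$. Use Lemma~\ref{le:linear} with sum rate $R'$ on a fraction $R/R'$ of the positions, and send zeros elsewhere. The total correlation per letter is asymptotically at most $(R/R')(1/2-R')$. This is below $\tau$ when $R'$ is close to $1/4$.

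For part 2, let $\mathrm{Bin}_k$ be binomial with parameters $k$ and $1/2$. De Moivre's formula for its mean absolute deviation reads
\begin{equation}
\label{eq:moivre}
e_k=\tfrac12\,\E\big|\mathrm{Bin}_k/k-\tfrac12\big|.
\end{equation}
Take $n=k$ and $d=\lfloor k/2\rfloor$, and let $u$ and $v$ be independent and uniform. For every $G$,
\[
I(X^k,Y^k;\Zl^k)=2d-\E\log|K|,\qquad I(X^k,Y^k;\Zt^k)\le H(T^k)+\E|S|\le d+k/4.
\]
On $\W_\star$ we have $|A|+|B|+|D|=k$. Jensen's inequality and (\ref{eq:kernel}) give
\[
\E_G\log|K|\le\log5+[|A|-k/2]^++[|B|-k/2]^++[|D|-k/2]^+.
\]
The last term has mean $ke_k$. Since $[x-k/4]^+\le x^2/k$, each of the two preceding terms has mean at most $\operatorname{Var}(|A|)/k=3/16$. For some $G$, the difference of the two mutual informations is therefore at least
\[
d-k/4-ke_k-3/8-\log5\ge k/4-ke_k-4.
\]
Lemma~\ref{le:resolving} completes the proof.
\end{proof}

\section{Converse Theorem}
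\label{sec:converse}

We prove two lemmas. The first shows that any advantage beyond the blockwise quantities $\psi_j$ must appear as memory at the wiretapper.

\begin{lemma}
\label{le:telescope}
Let $(M,X^n,Y^n)$ have any joint distribution, and pass the inputs through the channel. For every partition $\Pi$,
\[
I(M;\Zl^n)-I(M;\Zt^n)\le\sum_{J\in\Pi}\psi_{|J|}(P_{X_JY_J})+\TC_\Pi(\Zt^n).
\]
\end{lemma}
\begin{proof}
Order the blocks. Let $U_J$ consist of $M$, the legitimate outputs in the blocks before $J$, and the wiretapper's outputs in the blocks after $J$. Replacing one receiver's output by the other's, one block at a time, gives
\begin{equation}
\label{eq:telescope}
H(\Zt^n|M)-H(\Zl^n|M)=\sum_{J\in\Pi}\big[H(\Zti J|U_J)-H(\Zli J|U_J)\big].
\end{equation}
Adding $H(\Zl^n)-H(\Zt^n)$ to both sides yields
\[
I(M;\Zl^n)-I(M;\Zt^n)=\sum_{J\in\Pi}\big[I(U_J;\Zli J)-I(U_J;\Zti J)\big]+\TC_\Pi(\Zt^n)-\TC_\Pi(\Zl^n).
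\]
The channel is memoryless, so $U_J-(X_J,Y_J)-(\Zli J,\Zti J)$ is a Markov chain. The claim follows because $\TC_\Pi(\Zl^n)\ge0$.
\end{proof}

A variational distance bounded away from one does not imply a small total correlation. The second lemma passes to a part of the code on which the total correlation is small. This makes the inputs dependent, and a wringing step removes most of that dependence.

\begin{lemma}
\label{le:reduction}
Suppose that a secure sequence is not $k$-exposed. Then, along a subsequence, there are partitions $\Pi$ with blocks of size at most $k$ and distributions of $(M,X^n,Y^n)$ with the following property. When the inputs are passed through the channel, each of
\begin{equation}
\label{eq:defects}
\log|\mathcal M|-I(M;\Zl^n),\qquad I(M;\Zt^n),\qquad\TC_\Pi(\Zt^n),\qquad\sum_{J\in\Pi}I(M_1,X^n;Y_J)
\end{equation}
is $o(n)$.
\end{lemma}
\begin{proof}
Let $P$ be the distribution of $\Zt^n$ under the code, and let $W^n$ be the wiretapper's channel. There is $\eta>0$ such that, along a subsequence, $\tv{P-Q}\le1-2\eta$ for some $k$-memoryless $Q$. Let $\Pi$ be its partition.

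Put $\mathcal E:=\{z^n:\eta P(z^n)\le Q(z^n)\}$. Then
\[
2\eta\le\sum_{z^n}\min\{P(z^n),Q(z^n)\}\le P(\mathcal E)+Q(\mathcal E^c)\le P(\mathcal E)+\eta.
\]
Hence the set $\mathcal G:=\{(x^n,y^n):W^n(\mathcal E|x^n,y^n)\ge\eta/2\}$ has probability at least $\eta/2$. Condition on the inputs lying in $\mathcal G$. This leaves the channel unchanged and multiplies probabilities by at most $2/\eta$.

After conditioning, the error probability still vanishes and $H(M)\ge\log|\mathcal M|-\log(2/\eta)$. By Fano's inequality, the first quantity in (\ref{eq:defects}) is $o(n)$. So is the second, because the original code satisfies
\[
\Prob(\mathcal G)\,I(M;\Zt^n|\mathcal G)\le I(M;\Zt^n|1_{\mathcal G})\le I(M;\Zt^n)+1.
\]

From now on we work under the conditioned distribution. Given the inputs, draw $\hat Z^n$ from $W^n(\cdot|x^n,y^n)$ conditioned on $\mathcal E$. Pointwise,
\[
P_{\hat Z^n}\le(2/\eta)^2\,P\,1_{\mathcal E}\le4\eta^{-3}Q,
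\]
so $\TC_\Pi(\hat Z^n)\le\log(4\eta^{-3})$. Apply Theorem~\ref{th:marton} to each input pair. It couples $\hat Z^n$ and $\Zt^n$ so that the numbers $\zeta_i:=\Prob(\hat Z_i\ne\Zti i)$ have average at most $\sqrt{\log(2/\eta)/(2n)}$. For every set $J$ of positions, Fano's inequality applied letter by letter gives
\[
|H(\Zti J)-H(\hat Z_J)|\le\sum_{i\in J}\big(h(\zeta_i)+\zeta_i\log|\mathcal Z_{\mathrm t}|\big).
\]
Use this for each block and for the set of all positions. By the concavity of $h$, we obtain $\TC_\Pi(\Zt^n)=o(n)$.

It remains to treat the fourth quantity. Before conditioning, $(M_1,X^n)$ and $Y^n$ were independent. The conditioned distribution has divergence at most $\log(2/\eta)$ from this product, so $I(M_1,X^n;Y^n)\le\log(2/\eta)$. Draw $t:=\lceil\sqrt n\rceil$ blocks $J_1,\dots,J_t$ independently and uniformly from $\Pi$. By the chain rule,
\[
\sum_{b=1}^t\E\,I(M_1,X^n;Y_{J_b}|Y_{J_1},\dots,Y_{J_{b-1}})\le\log(2/\eta).
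\]
Hence some union $F$ of fewer than $t$ blocks satisfies
\[
\sum_{J\in\Pi}I(M_1,X^n;Y_J|Y_F)\le|\Pi|\log(2/\eta)/t=O(\sqrt n).
\]
Conditioning on $Y_F$ increases each of the first three quantities, on average, by at most $H(Y_F)=O(\sqrt n)$. All four quantities are nonnegative for every value of $Y_F$, so some value makes their sum $o(n)$. Condition on that value. This is again an event of the inputs, so the channel is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:converse}]
By Carath\'eodory's theorem, the alphabet of $U$ in $\psi_j$ can be bounded independently of $P$. Thus $\psi_j$ is bounded and upper semicontinuous. For $\varepsilon>0$ and $j\le k$, the set $\{P:\psi_j(P)\ge j\Delta_k+\varepsilon\}$ is compact and contains no distribution with independent inputs. On this set, $I(X^j;Y^j)$ is bounded away from zero. Hence there is $\lambda<\infty$ such that
\[
\psi_j(P)\le j\Delta_k+\varepsilon+\lambda\,I(X^j;Y^j)\quad\text{for all $P$ and all $j\le k$.}
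\]
Suppose a secure sequence is not $k$-exposed. Apply Lemma~\ref{le:telescope} to the distributions from Lemma~\ref{le:reduction}. This gives $\log|\mathcal M|\le n\Delta_k+n\varepsilon+o(n)$. Since $\varepsilon$ is arbitrary, $R_1+R_2\le\Delta_k$.

Now let the channel be more capable. Use (\ref{eq:telescope}) with constant $M$ and singleton blocks. Since the channel is memoryless, every joint input distribution satisfies
\[
I(X^j,Y^j;\Zl^j)-I(X^j,Y^j;\Zt^j)=\sum_{i=1}^j\big[I(X_i,Y_i;\Zli i|U_i)-I(X_i,Y_i;\Zti i|U_i)\big]\ge0.
\]
In particular, this holds conditionally on any admissible $U$. For both receivers, $I(U;Z^j)=I(X^j,Y^j;Z^j)-I(X^j,Y^j;Z^j|U)$. So the choice $U=(X^j,Y^j)$ attains $\psi_j$. Together with Lemma~\ref{le:resolving}, this proves (\ref{eq:capable}).
\end{proof}

\section{Secrecy That Requires Visible Memory}
\label{sec:examples}

\subsection{The Integer Adder}

Under every noise distribution, the sum $X+Y$ retains a fraction at least $1/N$ of any bias of $X$. If the wiretapper's output looks memoryless, these biases add up. We show that the legitimate receiver's observation is too sparse to account for them.

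\begin{proof}[Proof of Theorem~\ref{th:all}, part 2]
Take a secure sequence that is not $k$-exposed. The output $\Zl^n$ is independent of $M_2$, so reliability forces $|\mathcal M_2|=1$ for large $n$. We may thus identify $M$ with $M_1$.

We work with the distributions from Lemma~\ref{le:reduction}. Put $U:=(M,\Zl^n)$ and
\[
\theta_i:=\E\big|\Prob(X_i=1|U)-\Prob(X_i=1)\big|,\qquad\theta:=\frac1n\sum_i\theta_i.
\]
The bound $|h(p)-h(p')|\le h(|p-p'|)$ and concavity give $I(U;X_i)\le h(\theta_i)$. Therefore
\begin{equation}
\label{eq:bob}
I(M;\Zl^n)\le\sum_iI(M,\Zl^{i-1};\Zli i)=\beta\sum_iI(M,\Zl^{i-1};X_i)\le n\beta\,h(\theta).
\end{equation}

Let $p$ be the mass function of $Y_i$, extended by zero to all integers. Let $Y'\sim p$ be independent of $(U,X_i)$, and put $Z':=X_i+Y'$. Then
\[
\tv{P_{UZ'}-P_UP_{Z'}}=\frac{\theta_i}2\sum_z|p(z-1)-p(z)|\ge\theta_i\max_zp(z)\ge\frac{\theta_i}N.
\]
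The variable $U$ is generated from $(M,X^n)$ by independent erasures. By Pinsker's inequality, replacing $Y'$ by $Y_i$ changes each of $P_{UZ'}$ and $P_UP_{Z'}$ by at most $\sqrt{I(M,X^n;Y_i)/2}$. A second use of Pinsker's inequality gives
\begin{equation}
\label{eq:bias}
\theta_i/N\le\sqrt{I(U;\Zti i)/2}+2\sqrt{I(M,X^n;Y_i)/2}.
\end{equation}
By Lemma~\ref{le:reduction}, $\sum_iI(M,X^n;Y_i)=o(n)$. Moreover,
\begin{align*}
\sum_iI(U;\Zti i)&\le k\sum_{J\in\Pi}I(U;\Zti J)\le k\big[I(U;\Zt^n)+\TC_\Pi(\Zt^n)\big]\\
&\le k\big[I(M;\Zt^n)+I(X^n;\Zl^n|M)+\TC_\Pi(\Zt^n)\big]\le kn\beta+o(n).
\end{align*}
Averaging (\ref{eq:bias}) over $i$ yields $\theta\le N\sqrt{k\beta/2}+o(1)$. For large $n$, this is at most $N\sqrt{k\beta}\le1/2$. Now (\ref{eq:bob}) and Lemma~\ref{le:reduction} give $R_1+R_2\le\beta\,h(N\sqrt{k\beta})$.

The last claim of the theorem follows by letting first $L\to\infty$ and then $s\to\infty$.
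\end{proof}

\subsection{The Exact Trade-Off}

Fix a set $E\subseteq\{1,\dots,j\}$. Let $A$ be a uniformly random subset of $E$, and let $B:=E\setminus A$. For binary inputs and a finite random variable $V$ jointly distributed with them, define
\[
\Gamma(V):=\E_A\big[H(X_A,Y_B|V)-H(X_A,Y_A|V)\big].
\]

\begin{lemma}
\label{le:gamma}
We have $0\le\Gamma(V)\le|E|/2$. If $X^j$ and $Y^j$ are independent given $V$, then $\Gamma(V)=0$. For every $U$,
\begin{equation}
\label{eq:gamma}
\E_A\big[I(U;X_A,Y_B,V)-I(U;X_A,Y_A,V)\big]\le\Gamma(V).
\end{equation}
If $X^j$ and $Y^j$ are independent and $D$ is disjoint from $E$, then $\Gamma(T_D)\le|D|/2$.
\end{lemma}
\begin{proof}
At a position $i\in E$, the first observation is $X_i$ or $Y_i$ according to a fair coin. The second is $(X_i,Y_i)$ or nothing. Pass from one to the other a position at a time. Fix the other coins, and let $\omega$ collect $V$ and the observations at the other positions. The step at $i$ contributes
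\[
\tfrac12\big[H(X_i|\omega)+H(Y_i|\omega)-H(X_i,Y_i|\omega)\big]=\tfrac12I(X_i;Y_i|\omega)\in[0,\tfrac12].
\]
This proves the first claim. Under conditional independence, $\Gamma(V)=\E_A[H(Y_B|V)-H(Y_A|V)]$. This vanishes because $A$ and $B$ have the same distribution. The left-hand side of (\ref{eq:gamma}) equals $\Gamma(V)-\Gamma(U,V)$, which is at most $\Gamma(V)$.

For the last claim, $\Gamma$ vanishes at a constant $V$, so the chain rule gives
\[
\Gamma(T_D)=\E_A\big[H(T_D|X_A,Y_B)-H(T_D|X_A,Y_A)\big].
\]
Conditioning on all of $Y^j$ shows $H(T_D|X_A,Y_A)\ge H(X_D|X_A)$. Conditioning on all of $X^j$ shows $H(T_D|X_A,Y_A)\ge H(Y_D|Y_A)$. Average these two bounds, and use again that $A$ and $B$ have the same distribution:
\[
\E_AH(T_D|X_A,Y_A)\ge\tfrac12\E_A\big[H(X_D|X_A)+H(Y_D|Y_B)\big]\ge\tfrac12\E_AH(T_D|X_A,Y_B).
\]
Thus $\Gamma(T_D)\le\frac12\E_AH(T_D|X_A,Y_B)\le|D|/2$.
\end{proof}

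\begin{proof}[Proof of Theorem~\ref{th:binary}, converse parts]
On $\W_\star$, the pair $(S,D')$ has the same distribution as $(A,D)$. Given $D$, the set $A$ is a uniformly random subset of the complement $E$ of $D$. For independent inputs and any admissible $U$, Lemma~\ref{le:gamma} with $V=T_D$ and (\ref{eq:moivre}) give
\begin{equation}
\label{eq:star}
I(U;\Zl^j)-I(U;\Zt^j)\le\tfrac12\E\min\{|D|,j-|D|\}=j(\tfrac14-e_j).
\end{equation}
The mean of $j+1$ independent bits is the average of the means of their $j$-element subsets. So $e_j$ is nonincreasing, by (\ref{eq:moivre}) and convexity. It follows that $\Delta_k\le\frac14-e_k$, and Theorem~\ref{th:converse} gives the upper bound in part 2. We have $e_1=1/4$, and Stirling's formula gives $e_k=1/\sqrt{8\pi k}+O(k^{-3/2})$.

For part 1, Fano's inequality shows that every secure sequence satisfies
\[
n(R_1+R_2)\le I(M;\Zl^n)-I(M;\Zt^n)+o(n).
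\]
By (\ref{eq:star}) with $j=n$ and $U=M$, the difference on the right is at most $n/4$. By Lemma~\ref{le:telescope} and $\Delta_1=0$, it is also at most $\TC(\Zt^n)$.
\end{proof}

\subsection{Zero Rate for a Prescribed Block Size}

\begin{proof}[Proof of Theorem~\ref{th:zero}]
Put $\phi:=1+\varepsilon/4$. Choose an integer $\kappa\ge1$ with $2\phi^{-\kappa}\le\varepsilon/8$, and let $c:=\frac12(\varepsilon/16)^\kappa$.

We have $I(X,Y;\Zl)=aH(X)+aH(Y)+2aH(T)$, so $\Cmac=4a$. For every joint distribution of $(U,X,Y)$,
\begin{align*}
I(U;\Zl)-I(U;\Zt)&\le(2a-\gamma)I(U;X,Y)+(2a-1+\gamma)I(U;T)\\
&=(2a-\gamma)I(U;X|T)-(1-4a)I(U;T)\le2a-\gamma.
\end{align*}
Theorem~\ref{th:single}, applied to the joint input $(X,Y)$, gives $C\le2a-\gamma$. Lemma~\ref{le:linear} gives equality.

It remains to show $\Delta_k=0$. Let $j\le k$, let $X^j$ and $Y^j$ be independent, and let $U$ be admissible. For a set $\Sigma$ of positions, put $g(\Sigma):=I(U;X_\Sigma|T^j)$. Then $g\ge0$, $g(\emptyset)=0$, and
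\[
I(U;\Zt^j)=I(U;T^j)+\E\,g(S).
\]
Condition on $D$ and $E:=A\cup B$. We bound the legitimate receiver's information in two ways. First,
\[
\E_AI(U;X_A,Y_B,T_D)\le I(U;T^j)+g(E).
\]
Second, the inputs are independent given $V:=(X_D,Y_D)$. So Lemma~\ref{le:gamma} gives
\[
\E_AI(U;X_A,Y_B,T_D)\le\E_AI(U;X_A,Y_B,V)\le\E_AI(U;X_A,Y_A,V)\le I(U;T^j)+\E_A\,g(A\cup D).
\]
Define $F:=E$ if $\kappa|D|>|E|$, and $F:=A\cup D$ otherwise. The choice between the two cases depends only on $(D,E)$. Hence
\[
I(U;\Zl^j)\le I(U;T^j)+\E\,g(F).
\]
In the appendix we show that
\begin{equation}
\label{eq:dominate}
\Prob(F=\Sigma)\le\Prob(S=\Sigma)\quad\text{for every nonempty }\Sigma.
\end{equation}
Thus $\E\,g(F)\le\E\,g(S)$ and $\Delta_k=0$. Theorem~\ref{th:converse} gives $C_k=0$.
\end{proof}

\begin{remark}
If $\Delta_k=0$, Lemma~\ref{le:telescope} gives $I(M;\Zl^n)\le\KL(P_{M\Zt^n}\|P_MQ)$ for every code and every $k$-memoryless $Q$. For i.i.d.\ $Q$, the right-hand side is the effective secrecy measure of~\cite{HK}. If it is required to vanish, not even one bit can be sent reliably over $\W_\star$ or over the channels of Theorem~\ref{th:zero}.
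\end{remark}

\begin{remark}
The channels in Theorems~\ref{th:all} and~\ref{th:zero} are different, and both are chosen depending on $k$. We do not know whether a channel with two transmitters can have $C_1=0$ and $C/\Cmac$ arbitrarily close to one. We also leave open a general formula for $C_k$ when the channel is not more capable.
\end{remark}

\begin{thebibliography}{99}
\bibitem{Ah} R.~Ahlswede. An elementary proof of the strong converse theorem for the multiple-access channel. \emph{J. Combin. Inform. System Sci.}, 7(3), 1982.
\bibitem{BTV} M.~Bellare, S.~Tessaro, and A.~Vardy. Semantic security for the wiretap channel. In \emph{CRYPTO}, 2012.
\bibitem{BL} M.~Bloch and J.~N. Laneman. Strong secrecy from channel resolvability. \emph{IEEE Trans. Inf. Theory}, 59(12), 2013.
\bibitem{Cs} I.~Csisz\'ar. Almost independence and secrecy capacity. \emph{Probl. Inf. Transm.}, 32(1), 1996.
\bibitem{CK} I.~Csisz\'ar and J.~K\"orner. Broadcast channels with confidential messages. \emph{IEEE Trans. Inf. Theory}, 24(3), 1978.
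\bibitem{Cu} T.~Cubitt, D.~Elkouss, W.~Matthews, M.~Ozols, D.~P\'erez-Garc\'ia, and S.~Strelchuk. Unbounded number of channel uses may be required to detect quantum capacity. \emph{Nature Commun.}, 6, 2015.
\bibitem{Du} G.~Dueck. The strong converse of the coding theorem for the multiple-access channel. \emph{J. Combin. Inform. System Sci.}, 6(3), 1981.
\bibitem{FBS} M.~Frey, I.~Bjelakovi\'c, and S.~Sta\'nczak. The MAC resolvability region, semantic security and its operational implications. arXiv:1710.02342, 2017.
\bibitem{GCP} Z.~Goldfeld, P.~Cuff, and H.~Permuter. Semantic-security capacity for wiretap channels of type II. \emph{IEEE Trans. Inf. Theory}, 62(7), 2016.
\bibitem{HV} T.~S. Han and S.~Verd\'u. Approximation theory of output statistics. \emph{IEEE Trans. Inf. Theory}, 39(3), 1993.
\bibitem{Ha} M.~Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. \emph{IEEE Trans. Inf. Theory}, 52(4), 2006.
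\bibitem{HY} X.~He and A.~Yener. Providing secrecy with structured codes: Two-user Gaussian channels. \emph{IEEE Trans. Inf. Theory}, 60(4), 2014.
\bibitem{HK} J.~Hou and G.~Kramer. Effective secrecy: Reliability, confusion and stealth. In \emph{ISIT}, 2014. arXiv:1311.1411.
\bibitem{KM} J.~K\"orner and K.~Marton. How to encode the modulo-two sum of binary sources. \emph{IEEE Trans. Inf. Theory}, 25(2), 1979.
\bibitem{Ma} K.~Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inf. Theory}, 32(3), 1986.
\bibitem{TBR} A.~Tikku, M.~Berta, and J.~M. Renes. Non-additivity in classical-quantum wiretap channels. arXiv:2002.06580, 2020.
\bibitem{WB} M.~Wiese and H.~Boche. Strong secrecy for multiple access channels. arXiv:1209.4557, 2012.
\bibitem{XU} J.~Xie and S.~Ulukus. Secure degrees of freedom of one-hop wireless networks. \emph{IEEE Trans. Inf. Theory}, 60(6), 2014.
\bibitem{XWC} H.~Xu, K.-K. Wong, and G.~Caire. MAC wiretap channels with confidential and open messages: Improved achievable region and low-complexity precoder design. arXiv:2209.05403, 2022.
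\bibitem{YA} M.~H. Yassaee and M.~R. Aref. Multiple access wiretap channels with strong secrecy. In \emph{IEEE Inf. Theory Workshop}, 2010.
\bibitem{ZW} H.~ZivariFard and X.~Wang. Quantum advantage in multiple access wiretap channels with entangled transmitters. arXiv:2609.06808, 2026.
\end{thebibliography}

\appendix

We prove (\ref{eq:dominate}). Let $|\Sigma|=t\ge1$, and recall that $2ak=(\varepsilon/16)^\kappa\le1$. Each position lies in $A$, $B$ or $D$ with probabilities $a$, $a$ and $2a$, independently of the other positions.

In the first case of the definition of $F$, we have $E=\Sigma$, and at least $t_0:=\lfloor t/\kappa\rfloor+1$ other positions lie in $D$. By the union bound, this has probability at most
\[
(2a)^t(2ak)^{t_0}\le\big(2a(2ak)^{1/\kappa}\big)^t=(a\varepsilon/8)^t.
\]
In the second case, $A\cup D=\Sigma$ and $\phi^{|A|+|B|-\kappa|D|}\ge1$. This has probability at most
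\[
\E\big[1_{A\cup D=\Sigma}\,\phi^{|A|+|B|-\kappa|D|}\big]=(a\phi+2a\phi^{-\kappa})^t(a\phi+1-4a)^{j-t}\le\big(a(1+3\varepsilon/8)\big)^t.
\]
Add the two bounds. Since $(1+\varepsilon/2)/(1+\varepsilon)\le1-\varepsilon/4$ and $k\gamma\le2ak\le\varepsilon/4$, we obtain
\[
\Prob(F=\Sigma)\le\big(a(1+\varepsilon/2)\big)^t\le\gamma^t(1-\varepsilon/4)\le\gamma^t(1-k\gamma)\le\gamma^t(1-\gamma)^{j-t}=\Prob(S=\Sigma).
\]

\end{document}
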